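# A short proof of the Qi–Xiu theorem on the partial additive constant problem in multidimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Xiu [*J. Statist. Comput. Simul.*, DOI 10.1080/00949655.2011.579970] modelled the partial additive constant problem by a convex quadratic semi-definite programming (QSDP) problem. Their main theorem concerns the feasible case. The model then bounds the size of the minimal constant from below, and it recovers that constant if a Lagrange multiplier exists and the penalty parameter dominates its entries. We prove this theorem in full by taking one inner product and completing a square, without using optimality conditions for the QSDP problem. Their rank bound and their criteria for the existence of a multiplier also receive short proofs, based on a single null vector. Finally, we show that for a feasible problem without a multiplier, no penalty parameter recovers the minimal constant.

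**Keywords:** partial additive constant; multidimensional scaling; semi-definite programming; exact penalty; Lagrange multiplier

**AMS Subject Classification:** 90C22; 90C25

## 1. Introduction

Let $D=(d_{ij})$ be a symmetric matrix of dissimilarities among $n$ objects, with zero diagonal. By the classical criterion of Schoenberg [1] and Young and Householder [2], the $d_{ij}$ are distances between points of a Euclidean space precisely when

$$B:=-\tfrac12H(D\circ D)H,\qquad H:=I-\tfrac1n ee^{\mathrm T},$$

is positive semi-definite, written $B\succeq0$. Here $e$ is the all-ones vector and $\circ$ is the entrywise product. When the criterion fails, one may add a common constant to all the squared dissimilarities, or to all the dissimilarities themselves. The least suitable constants were determined by Lingoes [3] and Cailliez [4], respectively.

Bénasséni [5] proposed to alter only selected pairs. Let $\Delta$ be the symmetric $0$–$1$ matrix, with zero diagonal, that marks these pairs, and put $A:=-\frac12H\Delta H$. Adding $c$ to the marked squared dissimilarities turns $B$ into $B+cA$. The partial additive constant problem is therefore

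$$\min\ \tfrac12c^2\quad\text{s.t.}\quad B+cA\succeq0. \tag{1}$$

Since (1) can be infeasible, Qi and Xiu [6] replaced it with

$$\begin{aligned}\min_{c,\,W}\quad & f(c,W):=\tfrac12c^2+\tfrac12\|W-(B+cA)+\rho ee^{\mathrm T}\|^2\\ \text{s.t.}\quad & W\ge B+cA,\qquad W\succeq0,\end{aligned} \tag{2}$$

where $\rho>0$, the norm is the Frobenius norm and $\ge$ is entrywise. Their main result [6, Theorem 4.1] compares the two problems. Its central assertion is that (2) returns the solution of (1), provided that (1) has a Lagrange multiplier whose entries are at most $\rho$ in absolute value.

The purpose of this paper is to give a simpler proof of that result (Theorem 4.1). The proof in [6], the only one known to us, is not long, but it rests on some machinery. It forms the Karush–Kuhn–Tucker (KKT) system of (2), supplies a second matrix multiplier, verifies four groups of conditions with the help of $Ae=0$, and invokes the sufficiency of these conditions for convex problems. Uniqueness comes from a separate Hessian computation. All of this is replaced here by the two displayed lines (6) and (7), whose only input is that two positive semi-definite matrices have a non-negative inner product. The same two lines give uniqueness and a quadratic growth estimate.

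We also shorten the proofs of the results that say when a multiplier exists [6, Theorem 3.4 and Corollary 3.5]. In [6] they use an eigenbasis and two applications of Weyl's perturbation inequality. In Theorem 3.1 they follow from one null vector and the definition of a multiplier. No result of [6] is used in any of our proofs.

The underlying idea is that (2) is an exact penalty formulation, and the principle of exact penalization is classical. It goes back to Eremin and Zangwill; see [7] and the survey [8]. Its connection with multipliers is due to Bertsekas [9], and thresholds given by a dual norm of a multiplier appear in Han and Mangasarian [10]. The last inequality in (6) is the familiar step from that theory, and Proposition 4.3 is in the spirit of the necessary conditions in [8, 9]. Quoting a general exact penalty theorem would not shorten the argument. One would first have to check that the multiplier of (1) also serves for the equation $W=B+cA$, and this check is already most of (6)–(7).

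Section 2 fixes the notation and records an elementary lemma. Section 3 treats problem (1). Section 4 contains the main theorem, whose proof is independent of Section 3. Two examples in Section 5 show the role of its hypotheses, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle:=\sum_{i,j}X_{ij}Y_{ij}$. Unless stated otherwise, $A$ and $B$ are arbitrary members of $\mathcal S^n$. The matrices of Section 1 also satisfy $Ae=Be=0$.

The feasible set $\Omega:=\{c: B+cA\succeq0\}$ of (1) is closed and convex. When it is non-empty, (1) has a unique solution $c_*$, the point of $\Omega$ nearest to $0$, and we write

$$W_*:=B+c_*A.$$

As in [6], a *Lagrange multiplier* at $c_*$ is a matrix $Z^*\in\mathcal S^n$ such that

$$Z^*\succeq0,\qquad \langle Z^*,A\rangle=c_*,\qquad \langle Z^*,W_*\rangle=0. \tag{3}$$

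If $B\succeq0$, then $c_*=0$ and $Z^*=0$ is a multiplier.

The following facts are standard. Only (i) is needed for the main theorem.

**Lemma 2.1.** *Let $M\succeq0$.*

(i) *If $Z\succeq0$, then $\langle Z,M\rangle\ge0$.*

(ii) *If $x^{\mathrm T}Mx=0$, then $Mx=0$.*

(iii) *If $N\in\mathcal S^n$ and $\mathrm{Null}(M)\subseteq\mathrm{Null}(N)$, then $M-tN\succeq0$ for all small $t>0$.*

*Proof.* Write $M=R^{\mathrm T}R$. Then $\langle Z,M\rangle=\operatorname{trace}(RZR^{\mathrm T})$ and $x^{\mathrm T}Mx=\|Rx\|^2$, which give (i) and (ii). In (iii), both quadratic forms depend only on the component of the vector in $\mathrm{Null}(M)^\perp$. On that subspace $M$ is positive definite, and it remains so after a small perturbation. ∎

## 3. Partial additive constant problem

Parts (i) and (ii) of the next theorem are [6, Theorem 3.4], and the case $A\succeq0$ of part (iii) is [6, Corollary 3.5]. Part (iii) is a one-variable instance of the known dual attainment for semi-definite programs whose feasible set has an interior point. See Klep and Schweighofer [11, Proposition 3.2.1], whose proof makes a similar use of Lemma 2.1(ii).

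**Theorem 3.1.** *Suppose that $\Omega\ne\emptyset$ and that $B$ is not positive semi-definite.*

(i) *If $Ae=Be=0$, then $\operatorname{rank}(W_*)\le n-2$.*

(ii) *A Lagrange multiplier exists at $c_*$ if and only if some vector $y$ satisfies*

$$W_*y=0\quad\text{and}\quad c_*\,y^{\mathrm T}Ay>0. \tag{4}$$

(iii) *A Lagrange multiplier exists if $\Omega$ has more than one point, and in particular if $A\succeq0$.*

*Proof.* We have $c_*\neq0$. There is a vector $x$ with

$$W_*x=0\quad\text{and}\quad Ax\ne0.$$

Otherwise Lemma 2.1(iii) would give $B+(1-t)c_*A=W_*-tc_*A\succeq0$ for small $t>0$, contrary to the minimality of $|c_*|$.

(i) Both $e$ and $x$ lie in $\mathrm{Null}(W_*)$. They are linearly independent because $Ae=0\neq Ax$.

(ii) If $y$ satisfies (4), then $Z^*:=c_*\,yy^{\mathrm T}/(y^{\mathrm T}Ay)$ satisfies (3). Conversely, write a multiplier as $Z^*=\sum_k y_ky_k^{\mathrm T}$. From $\sum_k y_k^{\mathrm T}W_*y_k=0$ and Lemma 2.1(ii) we get $W_*y_k=0$ for every $k$. Since $\sum_k c_*\,y_k^{\mathrm T}Ay_k=c_*^2>0$, some $y_k$ satisfies (4).

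(iii) The interval $\Omega$ does not contain $0$, so any second point of it has the form $(1+s)c_*$ with $s>0$. Then $V:=W_*+sc_*A\succeq0$ and $Vx=sc_*Ax\ne0$. By Lemma 2.1(ii),

$$0<x^{\mathrm T}Vx=s\,c_*\,x^{\mathrm T}Ax,$$

so $x$ satisfies (4). If $A\succeq0$, then $c_*+1$ is a second point of $\Omega$. ∎

## 4. QSDP formulation

For a pair $(c,W)\in\mathbb R\times\mathcal S^n$, put

$$E:=W-(B+cA),\qquad \sigma:=\sum_{i,j}E_{ij}.$$

The constraints of (2) say that $E\ge0$ and $W\succeq0$. They describe a closed convex set of pairs $(c,E)$, which contains $(0,tI)$ for large $t$. Problem (2) asks for the point of this set nearest to $(0,-\rho ee^{\mathrm T})$. It therefore has a unique solution, which we denote by $(\bar c,\overline W)$.

Expanding the square in $f$ gives

$$2f(c,W)=\rho^2n^2+g(c,W),\qquad g(c,W):=c^2+\|E\|^2+2\rho\sigma, \tag{5}$$

so we may minimize $g$ instead of $f$. The following theorem is [6, Theorem 4.1], with a growth estimate added in (iii).

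**Theorem 4.1.** *Let $A,B\in\mathcal S^n$ and $\rho>0$.*

(i) *If (1) is feasible, then $\bar c^{\,2}\le c_*^2$.*

(ii) *If $B+\bar cA\succeq0$, then $\bar c$ solves (1).*

(iii) *Suppose that (1) is feasible, that $Z^*$ is a Lagrange multiplier at $c_*$, and that $\rho\ge\max_{i,j}|Z^*_{ij}|$. Then $(c_*,W_*)$ is the unique solution of (2). In fact, every feasible point $(c,W)$ of (2) satisfies*

$$f(c,W)\ge f(c_*,W_*)+\tfrac12(c-c_*)^2+\tfrac12\|W-(B+cA)\|^2 .$$

*Proof.* (i) The pair $(c_*,W_*)$ is feasible for (2) and has $E=0$. Since $\sigma\ge0$ at every feasible point,

$$\bar c^{\,2}\le g(\bar c,\overline W)\le g(c_*,W_*)=c_*^2 .$$

(ii) Now $\bar c$ is feasible for (1), and by (i) it is optimal.

(iii) Let $(c,W)$ be feasible, and take the inner product of $Z^*$ with $W=W_*+(c-c_*)A+E$. By Lemma 2.1(i), (3) and $E\ge0$,

$$0\le\langle Z^*,W\rangle=c_*(c-c_*)+\langle Z^*,E\rangle\le c_*(c-c_*)+\rho\sigma. \tag{6}$$

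Substituting this lower bound for $\rho\sigma$ in (5) gives

$$g(c,W)\ge c^2+\|E\|^2-2c_*(c-c_*)=c_*^2+(c-c_*)^2+\|E\|^2. \tag{7}$$

As $g(c_*,W_*)=c_*^2$, this is the stated estimate. The last two terms of (7) both vanish only at $(c_*,W_*)$. ∎

Combining Theorems 3.1(iii) and 4.1(iii), and using $Z^*=0$ when $B\succeq0$, we obtain the following form of [6, Corollary 4.2].

**Corollary 4.2.** *If $\Omega$ has more than one point, and in particular if $\Omega\neq\emptyset$ and $A\succeq0$, then $\bar c=c_*$ for all sufficiently large $\rho$.*

The remaining result is not needed for Theorem 4.1. It shows that the multiplier assumption in part (iii) is necessary.

**Proposition 4.3.** *If (1) is feasible and has no Lagrange multiplier at $c_*$, then $\bar c^{\,2}<c_*^2$ for every $\rho>0$.*

*Proof.* Here $B$ is not positive semi-definite, so $N:=c_*A\ne0$. By Theorem 3.1(ii), $b^{\mathrm T}Nb\le0$ for all $b\in\mathrm{Null}(W_*)$. Let $\nu:=\|N\|$, and choose $\lambda>0$ such that $a^{\mathrm T}W_*a\ge\lambda\|a\|^2$ for all $a\in\mathrm{Null}(W_*)^\perp$. Decompose an arbitrary vector as $x=a+b$ along these two subspaces. For $0<t\le\lambda/(2\nu)$,

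$$x^{\mathrm T}(W_*-tN)x\ge\frac\lambda2\|a\|^2-2t\nu\|a\|\|b\|\ge-\frac{2\nu^2t^2}{\lambda}\|b\|^2\ge-\frac{2\nu^2t^2}{\lambda}\|x\|^2 .$$

Hence $c=(1-t)c_*$ and $E=(2\nu^2t^2/\lambda)I$ give a feasible point of (2). At this point $g=(1-t)^2c_*^2+O(t^2)$, which is less than $c_*^2$ for small $t$. Thus $\bar c^{\,2}\le g(\bar c,\overline W)<c_*^2$. ∎

## 5. Examples

Both examples come from dissimilarity matrices as in Section 1, and both can be checked by hand.

**Example 5.1** (The bound on $\rho$ can be sharp). Let $n=3$, $d_{12}^2=d_{23}^2=1$ and $d_{13}^2=8$, and mark the pairs $\{1,2\}$ and $\{2,3\}$. With $u=(1,0,-1)^{\mathrm T}$ and $y=(1,-2,1)^{\mathrm T}$,

$$A=\tfrac19yy^{\mathrm T}\succeq0,\qquad B+cA=2uu^{\mathrm T}+\tfrac{c-1}{9}\,yy^{\mathrm T}.$$

Hence $c_*=1$. For $v=(1,-1,1)^{\mathrm T}$, the matrix $Z^*=\frac9{16}vv^{\mathrm T}$ satisfies (3). Theorem 4.1 therefore gives $\bar c=1$ for $\rho\ge9/16$.

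On the other hand, the Cauchy–Schwarz inequality gives $(y^{\mathrm T}x)^2\le4(x_1^2+2x_2^2+x_3^2)$. So for $t>0$ the choice $c=1-t$, $E=\frac{4t}9\operatorname{diag}(1,2,1)$ is feasible for (2), and there

$$g=1-2t\left(1-\tfrac{16}9\rho\right)+O(t^2).$$

It follows that $\bar c^{\,2}<1$ whenever $\rho<9/16$. In particular, the condition that $\rho$ be large cannot be omitted from Corollary 4.2.

**Example 5.2** (A feasible problem without a multiplier). Take the squared distances between the four points $(0,1)$, $(-1,0)$, $(0,0)$ and $(1,0)$. Lower $d_{12}^2$ from $2$ to $1$, and mark only the pair $\{1,2\}$. Then $B+A$ is the centred Gram matrix of the four points. Its null space is spanned by $e$ and $y=(0,1,-2,1)^{\mathrm T}$, and

$$y^{\mathrm T}Ay=-y_1y_2=0,\qquad Ay=-\tfrac12H(1,0,0,0)^{\mathrm T}\ne0 .$$

For $c\neq1$ we thus have $y^{\mathrm T}(B+cA)y=0$ but $(B+cA)y\ne0$. By Lemma 2.1(ii), $\Omega=\{1\}$. The quadratic form of $A$ vanishes on $\mathrm{Null}(W_*)$, so Theorem 3.1(ii) excludes a multiplier. By Proposition 4.3, model (2) misses $c_*=1$ for every $\rho>0$.

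## 6. Conclusion

Once its objective is expanded, the model of Qi and Xiu is an exact penalty formulation, and their main theorem follows from the inequality $\langle Z^*,W\rangle\ge0$ and the completion of a square. For a feasible partial additive constant problem, the model recovers the minimal constant for some $\rho$ if and only if a Lagrange multiplier exists. In that case it does so for all large $\rho$. A multiplier can fail to exist only when exactly one constant is feasible, and Example 5.2 shows that this occurs with four objects.
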